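\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kbv}{\kappa_{\mathrm{bv}}}
\newcommand{\kbj}{\kappa_{\mathrm{bj}}}
\newcommand{\kej}{\kappa_{\mathrm{ej}}}
\newcommand{\keg}{\kappa_{\mathrm{eg}}}
\newcommand{\klg}{\kappa_{\mathrm{lg}}}
\newcommand{\Jmk}{J_{m_k}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Ared}{\mathrm{Ared}}

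\begin{document}
\title[A short convergence proof for a derivative-free LM method]{A short proof of almost-sure convergence for a sparse derivative-free Levenberg-Marquardt method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the derivative-free Levenberg-Marquardt method of Feng, Wang and Fan, whose Jacobian models come from random interpolation and $\ell_1$ minimization. We give a short, self-contained proof of their theorem that the gradients tend to zero almost surely, including the case of the critical success probability. Once the accuracy of the models is established, the proof needs one lemma about a single iteration, telescoping sums and Fatou's lemma. It uses no martingale limit theorem and no upcrossing argument. The sparse recovery estimate is also proved directly. The argument requires no compactness, and it allows any bound below $1/\sqrt2$ on the restricted isometry constant in place of $0.4931$.
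\end{abstract}

\maketitle

\section{Introduction}

Many fitting and estimation tasks take the form of the nonlinear least squares problem
\begin{equation}\label{eq:problem}
	\min_{x\in\R^n}\ f(x)=\frac12\norm{F(x)}^2,\qquad F=(F^{(1)},\ldots,F^{(m)})^T.
\end{equation}
We are interested in the case where only values of $F$ can be computed and the Jacobian $J(x)$ has sparse rows with unknown supports. For this case, Feng, Wang and Fan \cite{FWF} proposed a Levenberg-Marquardt (LM) method that estimates each row of $J(x)$ by $\ell_1$ minimization from $p<n$ random difference quotients. Their main result \cite[Theorem 4.8]{FWF} states that $\nabla f(x_k)\to0$ almost surely, provided that the sampling matrices are bounded and have the restricted isometry property (RIP) with large enough conditional probability.

LM methods with random models were studied earlier by Bergou et al.\ \cite{BGV} and by Zhao and Fan \cite{ZF}. The convergence proof in \cite{FWF} follows the scheme that Bandeira et al.\ \cite{BSV} devised for trust-region methods. One shows that the radii tend to zero, and compares them with a random walk to get $\liminf\norm{\nabla f(x_k)}=0$. A second submartingale shows that the radii are summable over the iterations with $\norm{\nabla f(x_k)}>\varepsilon$. Finally, one excludes infinitely many upcrossings of $[\varepsilon,2\varepsilon]$. Chen et al.\ \cite{CMS} and, recently, Dzahini et al.\ \cite{DSC} also rely on the upcrossing argument of \cite{BSV}. Shashaani et al.\ \cite{SCD} reduced a stochastic trust-region analysis to the deterministic one by the Borel-Cantelli lemma. That reduction needs summable failure probabilities, which are not available here.

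In this paper, we give a simpler proof of \cite[Theorem 4.8]{FWF}. The steps of the method have length at most $1/\theta_k$, where $\theta_k$ is an adaptive parameter. We show that, almost surely,
\begin{equation}\label{eq:tail}
	\norm{\nabla f(x_k)}^2\leq 2L\sum_{j\geq k}\frac{\norm{\nabla f(x_j)}}{\theta_j}<\infty\qquad\text{for all }k,
\end{equation}
where $L$ is a constant. The theorem follows because the tails of a convergent series tend to zero. One lemma takes the place of the five intermediate results in \cite[Section 4]{FWF}, and no level $\varepsilon$ appears. We also do without the three outside theorems used there: the dichotomy for submartingales with bounded increments \cite[Theorem 4.1]{BSV}, Powell's bound on the predicted reduction \cite{Powell}, and the recovery theorem of Mo and Li \cite{MoLi}.

Several ingredients have precedents. Square summability of the radii was proved for trust-region methods by Gratton et al.\ \cite{GRVZ} and Chen et al.\ \cite{CMS}, and Bergou et al.\ \cite{BDKR} obtained an analogue for a stochastic LM method. Bottou \cite{Bottou} controlled the one-sided variation of the squared gradient norm in his analysis of stochastic gradient descent. The drift of the logarithm of the radius is already central in \cite{BSV}; we exploit it in the manner of Foster's recurrence criterion \cite{Foster}. The recovery estimate that we reprove is due to Cai and Zhang \cite{CaiZhang}.

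First, we recall the algorithm in Section \ref{sec:algorithm}. Second, we prove the recovery estimate and the accuracy of the Jacobian models in Section \ref{sec:models}. Third, we prove the convergence theorem in Section \ref{sec:convergence}. Section \ref{sec:example}, which is not part of the proof, explains why an inequality sign in the pseudocode of \cite{FWF} has to be read as it is used in the proofs there.

Notations: $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_1$ is the $\ell_1$ norm. A vector with at most $s$ nonzero entries is $s$-sparse. The vector $h_S$ agrees with $h$ on the index set $S$ and vanishes elsewhere. The indicator of an event $E$ is $\one_E$. We write $F_k$, $J_k$, $f_k$ and $\nabla f_k=J_k^TF_k$ for the values at $x_k$, and use the same symbol for a random variable and its realizations.

\section{The derivative-free LM algorithm}\label{sec:algorithm}

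In this section, we describe the method of \cite{FWF} and record two elementary properties of its steps.

Iteration $k$ draws a random matrix $A_k\in\R^{p\times n}$, $p<n$, with rows $(v_k^1)^T,\ldots,(v_k^p)^T$. Given $\sigma_k,\xi_k>0$, let $y_k^{(i)}\in\R^p$ have the entries $F^{(i)}(x_k+\sigma_kv_k^j)-F^{(i)}(x_k)$, $j=1,\ldots,p$. The $i$-th row of the Jacobian model $\Jmk$ is a solution of
\begin{equation}\label{eq:l1}
	\min_{g\in\R^n}\ \norm{g}_1\quad\text{s.t.}\quad\norm{A_kg-\sigma_k^{-1}y_k^{(i)}}\leq\xi_k.
\end{equation}
The solution is selected by any measurable rule, and the row is set to zero if \eqref{eq:l1} is infeasible. The trial step $d_k$ is defined by
\begin{equation}\label{eq:lm}
	(\Jmk^T\Jmk+\lambda_kI)d_k=-\Jmk^TF_k,\qquad\lambda_k=\theta_k\norm{\Jmk^TF_k},
\end{equation}
and it is judged by the ratio $\rho_k=\Ared_k/\Pred_k$, where
\[
	\Ared_k=f_k-f(x_k+d_k),\qquad\Pred_k=f_k-\tfrac12\norm{F_k+\Jmk d_k}^2.
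\]

\begin{algorithm}[H]
	\renewcommand{\algorithmicrequire}{\textbf{Input:}}
	\caption{The derivative-free LM algorithm of \cite{FWF}.}
	\label{algo}
	\begin{algorithmic}[1]
		\REQUIRE $x_0\in\R^n$, $\theta_0\geq\theta_{\min}>0$, $\eta_0\in(0,1)$, $\eta_2>\eta_1>0$, $\gamma_2>1>\gamma_1>0$.
		\FOR{$k=0,1,\ldots$}
		\STATE Compute $\Jmk$, $d_k$ and $\rho_k$.
		\STATE If $\rho_k<\eta_0$, take $x_{k+1}=x_k$ and $\theta_{k+1}=\gamma_2\theta_k$. Otherwise take $x_{k+1}=x_k+d_k$ and
		\[
			\theta_{k+1}=\begin{cases}
				\gamma_2\theta_k, & \text{if }\lambda_k<\eta_1,\\
				\theta_k, & \text{if }\eta_1\leq\lambda_k\leq\eta_2,\\
				\max\{\gamma_1\theta_k,\theta_{\min}\}, & \text{if }\lambda_k>\eta_2.
			\end{cases}
		\]
		\ENDFOR
	\end{algorithmic}
\end{algorithm}

As in \cite{FWF}, the parameters of \eqref{eq:l1} are
\begin{equation}\label{eq:parameters}
	\sigma_0>0,\qquad\sigma_{k+1}=\norm{d_k},\qquad\xi_k=\tfrac12\sqrt p\,\klg\kbv^2\sigma_k,
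\end{equation}
with the constants $\klg$ and $\kbv$ of Section \ref{sec:models}. Since the theorem concerns $k\to\infty$, we have left out the stopping test $\norm{\Jmk^TF_k}\leq\varepsilon_0$; we return to it at the end of Section \ref{sec:convergence}. If $\lambda_k=0$, we take $d_k=0$, $\rho_k=0$ and $\sigma_{k+1}=1/\theta_k$, so that the iteration can go on. A step with $\rho_k=\eta_0$ is accepted, as in the proofs of \cite{FWF} (see Section \ref{sec:example}).

Equation \eqref{eq:lm} gives
\begin{equation}\label{eq:step}
	\norm{d_k}\leq\frac1{\theta_k},\qquad\Pred_k=\tfrac12\norm{\Jmk d_k}^2+\lambda_k\norm{d_k}^2.
\end{equation}
Hence $\{f_k\}$ is nonincreasing and $\sum_k(f_k-f_{k+1})\leq f_0$. We also have $\theta_k\geq\theta_{\min}$ and $\gamma_1\theta_k\leq\theta_{k+1}\leq\gamma_2\theta_k$. Both $x_k$ and $\theta_k$ are measurable with respect to the $\sigma$-algebra $\mathcal F_{k-1}$ generated by $A_0,\ldots,A_{k-1}$, where $\mathcal F_{-1}$ is trivial.

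\section{First-order accuracy of the Jacobian models}\label{sec:models}

In this section, we first prove a sparse recovery estimate, and then apply it to the rows of $\Jmk$. We fix $\delta\in(0,1/\sqrt2)$ and a sparsity level $s\geq1$.

\begin{definition}\label{def:rip}
	A matrix $A\in\R^{p\times n}$ is an RIP matrix if
	\[
		\big|\norm{Ax}^2-\norm{x}^2\big|\leq\delta\norm{x}^2\quad\text{for all $2s$-sparse }x\in\R^n.
	\]
\end{definition}

Since $p<n$, this forces $2s<n$. The condition says that every $2s\times2s$ principal submatrix of the symmetric matrix $I-A^TA$ has norm at most $\delta$. The RIP matrices of \cite{FWF} satisfy it with $\delta=0.4931$.

The next estimate is a case of \cite[Theorem 2.1]{CaiZhang}, where it is proved by decomposing the points of a polytope into sparse vectors. We use the dual inequality \eqref{eq:dual} instead, which takes one line.

\begin{theorem}\label{thm:recovery}
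	Let $A$ be an RIP matrix, and let $\hat x$ be $s$-sparse with $\norm{A\hat x-y}\leq\xi$. If $x^*$ minimizes $\norm{x}_1$ subject to $\norm{Ax-y}\leq\xi$, then
	\[
		\norm{x^*-\hat x}\leq c_1\xi,\qquad c_1=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}.
	\]
\end{theorem}

\begin{proof}
	Let $h=x^*-\hat x$, so that $\norm{Ah}\leq2\xi$. If $S_0$ is the support of $\hat x$, then
	\[
		\norm{\hat x}_1\geq\norm{x^*}_1\geq\norm{\hat x}_1-\norm{h_{S_0}}_1+\norm{h_{S_0^c}}_1.
	\]
	Thus $S_0$ carries at least half of $\norm{h}_1$, and so does the set $S$ of indices of the $s$ largest $|h_i|$. With $\alpha=\norm{h_S}_1/s\leq\norm{h_S}/\sqrt s$, we get
	\[
		\max_{i\notin S}|h_i|\leq\alpha,\qquad\sum_{i\notin S}|h_i|\leq s\alpha,\qquad\norm{h}^2\leq\norm{h_S}^2+s\alpha^2\leq2\norm{h_S}^2.
	\]

	Put $w=(I-A^TA)h_S$. Let $R$ index the $s$ largest $|w_i|$ with $i\notin S$, and let $t=\min_{i\in R}|w_i|$. Then
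	\begin{equation}\label{eq:dual}
		\sum_{i\notin S}|w_ih_i|\leq\sum_{i\in R}(|w_i|-t)\alpha+t\sum_{i\notin S}|h_i|\leq\alpha\norm{w_R}_1\leq\norm{w_R}\norm{h_S}.
	\end{equation}
	The RIP gives $\norm{w_S}+\norm{w_R}\leq\sqrt2\norm{w_{S\cup R}}\leq\sqrt2\,\delta\norm{h_S}$. Hence
	\[
		\norm{h_S}^2=w^Th+(Ah_S)^TAh\leq\sqrt2\,\delta\norm{h_S}^2+2\sqrt{1+\delta}\,\xi\norm{h_S}.
	\]
	Solving for $\norm{h_S}$ and using $\norm{h}\leq\sqrt2\norm{h_S}$ gives the result.
\end{proof}

The conditions on the sampling and on $F$ are those of \cite{FWF}. Given $\kbv>0$, let
\[
	T_k=\{A_k\text{ is an RIP matrix and }\norm{v_k^j}\leq\kbv\text{ for }j=1,\ldots,p\}.
\]

\begin{definition}
	Let $\beta\in(0,1)$. We call $\{A_k\}$ a sequence of $\beta$-probabilistically $\kbv$-bounded RIP matrices if
	\begin{equation}\label{eq:beta}
		\P(T_k\mid\mathcal F_{k-1})\geq\beta\quad\text{for all }k\geq0.
	\end{equation}
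\end{definition}

\begin{assumption}\label{ass:smooth}
	Each $F^{(i)}$ has a $\klg$-Lipschitz gradient on $\R^n$, where $\klg>0$, and $\nabla F^{(i)}(x)$ is $s$-sparse for every $x$.
\end{assumption}

The accuracy of the models now follows by the argument of \cite[Theorem 3.6]{FWF}.

\begin{theorem}\label{thm:accuracy}
	Under Assumption \ref{ass:smooth}, there is a constant $\kej$ such that, whenever $T_k$ occurs,
	\begin{equation}\label{eq:accuracy}
		\norm{\Jmk-J_k}\leq\kej/\theta_k.
	\end{equation}
\end{theorem}

\begin{proof}
	By Taylor's formula, each entry of $A_k\nabla F^{(i)}(x_k)-\sigma_k^{-1}y_k^{(i)}$ has absolute value at most $\klg\kbv^2\sigma_k/2$. So the $s$-sparse vector $\nabla F^{(i)}(x_k)$ is feasible for \eqref{eq:l1}. Applying Theorem \ref{thm:recovery} to each row gives $\norm{\Jmk-J_k}\leq\sqrt m\,c_1\xi_k$. Finally, $\xi_k$ is a fixed multiple of $\sigma_k$, and $\sigma_k\theta_k\leq\max\{\sigma_0\theta_0,\gamma_2\}$ because $\sigma_k\leq1/\theta_{k-1}$ for $k\geq1$.
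\end{proof}

\section{Almost-sure global convergence}\label{sec:convergence}

In this section, we analyze a single iteration and then prove the convergence theorem. All iterates belong to $\mathcal L_0=\{x\mid\norm{F(x)}\leq\norm{F_0}\}$.

\begin{assumption}\label{ass:bounded}
	There is a constant $\kbj$ such that $\norm{J(x)}\leq\kbj$ on $\mathcal L_0$, and $\norm{\Jmk}\leq\kbj$ for all $k$ and all realizations.
\end{assumption}

This is implied by \cite[Assumptions 4.1 and 4.2]{FWF}, under which $\mathcal L_0$ lies in a compact set and the models are bounded.

Let $x\in\mathcal L_0$ and $\norm{d}\leq1/\theta_{\min}$. Since $J$ is $\sqrt m\,\klg$-Lipschitz, its norm is at most $\kappa=\kbj+\sqrt m\,\klg/\theta_{\min}$ on the segment from $x$ to $x+d$. With $L=\kappa^2+\sqrt m\,\klg\norm{F_0}$, it follows that
\begin{equation}\label{eq:lipschitz}
\begin{split}
	\norm{\nabla f(x+d)-\nabla f(x)}
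	&\leq\kappa\norm{F(x+d)-F(x)}+\norm{J(x+d)-J(x)}\norm{F_0}\\
	&\leq L\norm{d}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:one}
	Under Assumptions \ref{ass:smooth} and \ref{ass:bounded}, there are constants $c,M>0$ such that the following hold for all $k$ and all realizations.
	\begin{enumerate}
		\item[(i)] If $\theta_{k+1}\neq\gamma_2\theta_k$, then $f_k-f_{k+1}\geq c/\theta_k^2$.
		\item[(ii)] If $T_k$ occurs and $\theta_k\norm{\nabla f_k}\geq M$, then $\theta_{k+1}=\gamma_1\theta_k$ and $f_k-f_{k+1}\geq c\norm{\nabla f_k}/\theta_k$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Let $a=\eta_1/(\kbj^2+\eta_1)$ and $c=\eta_0a^2\min\{\eta_1,\frac12\}$. Taking norms in \eqref{eq:lm} gives $\lambda_k/\theta_k\leq(\kbj^2+\lambda_k)\norm{d_k}$. If $\lambda_k\geq\eta_1$, then $\norm{d_k}\geq a/\theta_k$, and by \eqref{eq:step},
	\begin{equation}\label{eq:pred}
		\Pred_k\geq a^2\lambda_k/\theta_k^2.
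	\end{equation}

	(i) Here the step is accepted and $\lambda_k\geq\eta_1$, so $f_k-f_{k+1}\geq\eta_0\Pred_k\geq c/\theta_k^2$.

	(ii) Let $\keg=\kej\norm{F_0}$, and choose $M$ with
	\begin{equation}\label{eq:M}
		\frac M2>\max\Big\{\eta_2,\ \frac{\keg+L/2}{(1-\eta_0)a^2},\ \frac{\kbj\norm{F_0}\theta_{\min}}{\gamma_1}\Big\}.
	\end{equation}
	By \eqref{eq:accuracy}, $\norm{\Jmk^TF_k-\nabla f_k}\leq\keg/\theta_k$. As $\keg<M/2$, we obtain
	\begin{equation}\label{eq:lambda}
		\lambda_k\geq\theta_k\norm{\nabla f_k}-\keg\geq\tfrac12\theta_k\norm{\nabla f_k}\geq M/2.
	\end{equation}
	Moreover, $\Pred_k\leq-(\Jmk^TF_k)^Td_k$, so \eqref{eq:lipschitz} yields
	\[
		(1-\rho_k)\Pred_k=\Pred_k-\Ared_k\leq(\nabla f_k-\Jmk^TF_k)^Td_k+\frac L2\norm{d_k}^2\leq\frac{\keg+L/2}{\theta_k^2}.
	\]
	Now $\lambda_k$ exceeds the three numbers in \eqref{eq:M}. The first gives $\lambda_k>\eta_2$. The second, with \eqref{eq:pred}, gives $\rho_k>\eta_0$. The third, with $\lambda_k\leq\theta_k\kbj\norm{F_0}$, gives $\gamma_1\theta_k>\theta_{\min}$. Hence the step is accepted and $\theta_{k+1}=\gamma_1\theta_k$. By \eqref{eq:pred} and \eqref{eq:lambda}, $f_k-f_{k+1}\geq\eta_0\Pred_k\geq c\norm{\nabla f_k}/\theta_k$.
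\end{proof}

We can now prove the main result. For $\delta=0.4931$, it contains \cite[Theorem 4.8]{FWF}.

\begin{theorem}\label{thm:main}
	Let Assumptions \ref{ass:smooth} and \ref{ass:bounded} hold, and let $\{A_k\}$ be a sequence of $\beta$-probabilistically $\kbv$-bounded RIP matrices with
	\[
		\beta\geq\frac{\log\gamma_2}{\log\gamma_2-\log\gamma_1}.
	\]
	Then the iterates of Algorithm \ref{algo} with the parameters \eqref{eq:parameters} satisfy
	\[
		\P\Big(\lim_{k\to\infty}\norm{J(x_k)^TF(x_k)}=0\Big)=1.
	\]
\end{theorem}

\begin{proof}
	\emph{Step 1: $\theta_k\to\infty$, and $\sum_k\norm{\nabla f_k}/\theta_k<\infty$ almost surely.}
	The two parts of Lemma \ref{lem:one} show that, at every iteration,
	\[
		\frac1{\theta_{k+1}^2}\leq\frac1{\gamma_2^2\theta_k^2}+\frac{f_k-f_{k+1}}{c\gamma_1^2},
		\qquad
		\one_{T_k}\frac{\norm{\nabla f_k}}{\theta_k}\leq\frac M{\theta_k^2}+\frac{f_k-f_{k+1}}c.
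	\]
	Summing the first inequality over $k<N$ and rearranging gives
	\[
		\sum_{k=0}^N\frac1{\theta_k^2}\leq C:=\frac{\theta_0^{-2}+f_0/(c\gamma_1^2)}{1-\gamma_2^{-2}}
	\]
	for all $N$, so $\theta_k\to\infty$. Since $\norm{\nabla f_k}/\theta_k$ is $\mathcal F_{k-1}$-measurable, \eqref{eq:beta} and the second inequality give
	\[
		\beta\,\E\sum_{k=0}^\infty\frac{\norm{\nabla f_k}}{\theta_k}\leq\E\sum_{k=0}^\infty\one_{T_k}\frac{\norm{\nabla f_k}}{\theta_k}\leq MC+\frac{f_0}c<\infty.
	\]

	\emph{Step 2: almost surely, $\theta_k\norm{\nabla f_k}<M$ for infinitely many $k$.}
	Fix $K$. For $k\geq K$, let $E_k\in\mathcal F_{k-1}$ be the event that $\theta_j\norm{\nabla f_j}\geq M$ for all $K\leq j\leq k$. Let $u_k=\log(\theta_k/\theta_{\min})$, so that $0\leq u_k\leq u_0+k\log\gamma_2$. On $E_k$, Lemma \ref{lem:one}(ii), the bound $\theta_{k+1}\leq\gamma_2\theta_k$ and \eqref{eq:beta} imply
	\[
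		\E[u_{k+1}-u_k\mid\mathcal F_{k-1}]\leq\beta\log\gamma_1+(1-\beta)\log\gamma_2\leq0.
	\]
	Therefore
	\[
		\E[\one_{E_{k+1}}u_{k+1}]\leq\E[\one_{E_k}u_{k+1}]\leq\E[\one_{E_k}u_k]\leq\cdots\leq\E[u_K]<\infty.
	\]
	Since $u_k\to\infty$, Fatou's lemma shows that $\bigcap_{k\geq K}E_k$ has probability zero. The claim follows by taking the union over $K$.

	\emph{Step 3: conclusion.}
	By \eqref{eq:step} and \eqref{eq:lipschitz},
	\[
		\norm{\nabla f_j}^2-\norm{\nabla f_{j+1}}^2\leq2\nabla f_j^T(\nabla f_j-\nabla f_{j+1})\leq2L\frac{\norm{\nabla f_j}}{\theta_j}.
	\]
	Sum over $k\leq j<l$, and let $l\to\infty$ along the indices of Step 2, for which $\norm{\nabla f_l}<M/\theta_l\to0$. This gives \eqref{eq:tail} almost surely, and its right-hand side tends to zero by Step 1.
\end{proof}

This section uses the models only through \eqref{eq:accuracy} and Assumption \ref{ass:bounded}. If the stopping test of \cite{FWF} is kept, a stopped run can therefore be continued, for the purpose of the analysis, with $\Jmk=J_k$. Hence, almost surely, that version either stops or satisfies $\nabla f_k\to0$.

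\section{An example on the acceptance rule}\label{sec:example}

When $\rho_k=\eta_0$ exactly, the pseudocode in \cite{FWF} rejects the step but updates $\theta_k$ as after a success. The proofs of \cite[Lemmas 4.5 and 4.7]{FWF} count such a step as taken, and Algorithm \ref{algo} follows them. Section \ref{sec:convergence} also holds word for word if a tie is treated as a failure in both updates. The following example shows that the mixed rule, taken literally, can stall.

\begin{example}
	Let $m=n=4$, $p=3$, $s=1$, $F(x)=x$, $\klg=\sqrt3/4$ and $\kbv=2/\sqrt3$. For every $k$, take
	\[
		A_k=A=\frac1{\sqrt3}\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.
	\]
	The columns are unit vectors with pairwise inner products $-1/3$, so $T_k$ always occurs with $\delta=1/3$. If $\sigma_k=1$, the constraint in \eqref{eq:l1} is $\norm{A(g-e_i)}\leq1/2$, where $e_i$ is the $i$-th coordinate vector. Taking the inner product with $Ae_i$ gives $g_i-\frac13\sum_{j\neq i}g_j\geq\frac12$. Thus the unique solution is $e_i/2$, and $\Jmk=I/2$.

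	Start from $x_0=\frac23e_1$, $\theta_0=\frac14$ and $\sigma_0=1$, with $\eta_0=\frac45$, $\eta_1<\frac1{12}<\eta_2$ and $\varepsilon_0<\frac13$. Then
	\[
		\lambda_0=\tfrac1{12},\qquad d_0=-e_1,\qquad\Ared_0=\tfrac16,\qquad\Pred_0=\tfrac5{24},\qquad\rho_0=\eta_0.
	\]
	The mixed rule gives $(x_1,\theta_1,\sigma_1)=(x_0,\theta_0,\sigma_0)$, so the iterates stay at the nonstationary point $x_0$ forever.
\end{example}

\end{document}
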